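# Bishops and Knights in Fog of War Chess

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehnen and Stannat showed that in Fog of War chess a queen or two rooks guarantee a win against a lone king, and they asked about bishops and knights. We study this question on the $n\times n$ board without draw rules. The lone king starts in the middle of its back rank, and the attacker arranges its pieces on the opposite three quarters of the board. Without bishops, $(1/3+o(1))n$ knights are necessary and sufficient. With a fixed number of at least two bishops, all of one color, the threshold is $(1/4+o(1))n$, and this lower bound also holds for a single bishop. With one bishop of each color, one knight suffices for every $n\ge 8$. On the ordinary board, this last army wins from its initial squares.

## 1 Introduction

In Fog of War chess, a player sees a square only if one of their pieces can move to it. The variant is widely played online and serves as a benchmark for search under imperfect information [9].

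The theory of its endgames was started by Gehnen and Stannat [5]. They proved that a king with a queen or with two rooks can guarantee the capture of a lone king, whereas a king with one rook in general cannot. Their first open question concerns knights and bishops.

Classical chess suggests that a few minor pieces should do. A king, a bishop and a knight can force mate on arbitrarily large boards that have a corner of the bishop's color. This was found by Telesin [7] and proved in detail by Wästlund [8].

In this article, we show how far the guaranteed wins of [5] extend to minor pieces. In a *standard start*, the Black king stands unattacked in the middle of the last rank, all White pieces stand on the lower three quarters of the board, and White moves first. For a fixed set of bishops, let $\kappa(n)$ be the least number of knights with which White guarantees a win from some standard start. We prove the following bounds for large $n$.

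| White's bishops | Lower bound on $\kappa(n)$ | Upper bound on $\kappa(n)$ |
|---|---|---|
| none | $n/3-O(n^{2/3})$ | $n/3+O(1)$ |
| one | $n/4-O(n^{2/3})$ | $n/3+O(1)$ |
| at least two, all of one color | $n/4-O(n^{2/3})$ | $n/4+O(1)$ |
| both colors | $0$ | $1$ |

Thus a bounded number of minor pieces suffices on all large boards only if it includes bishops of both colors. A bishop that classically needs one knight needs linearly many in the fog. The lower bounds are asymptotic and say nothing about the $8\times8$ board. The upper bounds are proved for specified starting positions.

Related lower bounds are known for searching a grid for an invisible evader [1, 2, 3]. For example, exactly $\lfloor n/2\rfloor+1$ hunters are needed to shoot a rabbit on the $n\times n$ grid [1]. From these works we take the method of counting the evader's possible positions. There, each searcher controls one vertex. A knight controls a scattered pattern and a bishop whole lines, so we replace their isoperimetric inequalities by a count of crossing strips. The use of crossing rows and columns is familiar from graph searching [6]. Our winning strategies are built from three classical barriers: two adjacent bishops, two adjacent knights, and the bishop and knight barrier of Delétang [4].

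After fixing rules and notation, we show that two bishops and a knight win. We then prove the lower bounds, give the matching strategies, and end with open questions.

### 1.1 Rules

We use the model of [5], on a board of any size.

- Pieces move as usual, and passing is not allowed.
- After every move, each player sees the squares to which their pieces can move.
- The game is won by capturing the king. A king may step onto an attacked square, and must do so if there is no other move.
- There are no draws by repetition or by the fifty-move rule.

White knows the starting position. A strategy *guarantees a win* if it captures the Black king against every sequence of Black moves. As in [5], Black may therefore be assumed to know White's strategy.

### 1.2 Notation

Files and ranks are numbered $0,\dots,n-1$ from White's lower left corner. In a standard start, Black is on $(\lfloor n/2\rfloor,n-1)$ and White's pieces have ranks below $3n/4$. *Distance* and *adjacency* refer to king steps.

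A square is *guarded* if White could capture a Black king that moved there, even if that move was a capture. It is *covered* if it is guarded or holds a White piece. White always takes the king when possible. In winning strategies we may thus assume that Black is on an unguarded square whenever White is to move.

The *boundary* $\partial Y$ of a set $Y$ consists of the squares outside $Y$ that are adjacent to $Y$. White *encloses* $Y$ if all of $\partial Y$ and all White pieces in $Y$ are guarded, and the White king is outside $Y\cup\partial Y$. A Black king in an enclosed set can neither leave it nor capture a piece without being taken.

## 2 Two Bishops, Knight and King vs. King

Two bishops on neighboring diagonals form a wall. When the wall advances with check, Black may slip through it onto the diagonal just vacated. We use the knight to prevent this near the bishops. If it happens far from them, White has time to advance a second, perpendicular wall.

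### 2.1 Preparing Observations

In this section only, $(x,y)$ denotes the square $x$ ranks below and $y$ files to the left of the top right corner. Its *level* is $x+y$. Given a square $(u,v)$, we write $\langle i,j\rangle=(u+i,v+j)$.

The *formation at* $(u,v)$ has bishops on $\langle0,0\rangle$ and $\langle0,1\rangle$, the king on $\langle0,2\rangle$ and the knight on $\langle1,2\rangle$. Its *cone* is
$$\{\langle i,j\rangle : i+j\le-1,\ i-j\le-2\}.$$

```
8  . . . o o o o o
7  . . . . o o o o
6  . . . . . o o .
5  . . . . . . . .
4  . . . . K B B .
3  . . . . N . . .
   a b c d e f g h
```
*Figure 1: The formation at $(4,1)$ on the ordinary board. The cone is marked by o.*

**Lemma 1.** *If the bishops stand on $\langle0,0\rangle$ and $\langle0,1\rangle$, and all other White pieces have $i\ge0$, then White encloses the cone.*

*Proof.* Squares of the cone have $i\le-2$. Boundary squares have $i\le-1$, and they satisfy $i+j\in\{0,1\}$ or $i-j\in\{-1,0\}$. So they lie on four unobstructed rays of the bishops. ∎

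### 2.2 Stage 1: Reaching the formation

For $n\ge8$, the formation at $(n-3,0)$ gives a standard start with Black in the cone. On the ordinary board, White can also reach it from the initial squares.

**Lemma 2.** *Let $n=8$. Let White have the king on e1, bishops on c1 and f1, and a knight on b1 or g1. Let the Black king be on e8, with White to move. Then White wins or reaches the formation at $(5,0)$ with Black in its cone.*

*Proof.* The move 1. Bh3 guards level 5, so Black, who starts on level 3, stays on levels at most 4. After 2. Bf4 and 3. Bg3, the other bishop holds level 6. Black is too far away to capture during these moves, so he remains on levels at most 4. The only such square outside the cone is h4, which is now guarded.

The king goes e1–e2–f3. The knight then goes to c3, via e2 if it starts on g1, and continues c3–d1–f2. Lemma 1 applies throughout. ∎

### 2.3 Stage 2: Moving the formation

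**Lemma 3.** *Let $u+v\le n-3$. Let White be to move in the formation at $(u,v)$, with Black in its cone. Then White wins, or reaches the same situation at $(u-1,v+1)$ or at $(u+v-1,0)$.*

*Proof.* The cone is nonempty, so $u\ge2$ and $v\le n-5$. Hence all squares with $-2\le i\le2$ and $0\le j\le4$ are on the board. White plays the following steps.

1. The knight goes $\langle1,2\rangle\to\langle2,4\rangle\to\langle0,3\rangle\to\langle2,2\rangle\to\langle1,0\rangle$. The cone stays enclosed by Lemma 1.

2. The bishop on $\langle0,0\rangle$ goes to $\langle-1,1\rangle$, where the king guards it. Now all squares with $i\le-1$ and with $i+j\in\{0,1\}$ or $i-j\in\{-2,-1\}$ are guarded. So White encloses $Y'=\{i+j\le-1,\ i-j\le-3\}$.

   If Black is not in $Y'$, he is seen on $\langle-2-t,-t\rangle$ for some $t\ge0$. His only possibly unguarded neighbor outside $Y'$ is $\langle-1-t,-1-t\rangle$. For $t=0$ the knight guards it, so he enters $Y'$. For $t\ge1$, White switches to Case 1 below.

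3. The knight retraces its route to $\langle1,2\rangle$ and goes on to $\langle0,0\rangle$. The set $Y'$ stays enclosed.

4. The bishop on $\langle0,1\rangle$ goes to $\langle-1,2\rangle$. By Lemma 1, White encloses the cone of $(u-1,v+1)$.

   If Black is not in this cone, he is seen on $\langle-2-t,1-t\rangle$. Here $t\ge1$, because the knight already guarded $\langle-2,1\rangle$. His only possibly unguarded neighbor outside the new cone is $\langle-1-t,-t\rangle$. For $t=1$ the knight guards it. For $t\ge2$, White switches to Case 2.

5. The king goes to $\langle-1,3\rangle$, and the knight goes $\langle0,0\rangle\to\langle1,2\rangle\to\langle2,4\rangle\to\langle0,3\rangle$. This is the formation at $(u-1,v+1)$, and its cone has stayed enclosed.

In the two remaining cases, White confines Black to $i+j\le-2$.

**Case 1: Black was seen with $t\ge1$ in Step 2.** After his reply he has $i+j\le-3$, and he is not on the guarded square $\langle-2,-1\rangle$. White moves the bishop from $\langle0,1\rangle$ to $\langle-1,0\rangle$, which is therefore not adjacent to him. The bishops now control the unobstructed lines $i+j=-1$ and $i+j=0$. Next the king goes to $\langle0,1\rangle$, guarding both bishops. Then the knight goes to $\langle0,2\rangle$.

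**Case 2: Black was seen with $t\ge2$ in Step 4.** After his reply he has $i+j\le-3$. White moves the bishop from $\langle-1,2\rangle$ to $\langle-2,1\rangle$, then the king to $\langle-1,2\rangle$, and then the knight via $\langle1,2\rangle$ to $\langle-1,3\rangle$.

Both bishops are guarded throughout. They control the lines $i+j=-1$ and $i+j=0$, except that the knight on $\langle0,0\rangle$ hides the part $i\ge1$ of the second line. Black was seen at $i\le-4$ and makes only three moves before the knight leaves, so he cannot reach this part.

**Regrouping.** Put $m=u+v-1$. In both cases Black is on a level at most $m-1$. One bishop is on a square $(u',v')$ of level $m$ with $u'\ge2$ and $v'\ge1$, and the other is on level $m+1$. The king is on $(u'+1,v'+1)$ and the knight on $(u'+1,v'+2)$. White continues as follows.

- The knight makes the pair of jumps $(+2,+1)$, $(-1,-2)$ exactly $v'$ times and arrives on $(m+1,2)$. It uses only levels $m+3$ and $m+6$, and coordinates at most $m+2$.
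- The first bishop slides to $(m,0)$, where the knight guards it.
- The king walks along level $m+2$ to $(m,2)$.
- The second bishop slides to $(m,1)$, where the king guards it.

Neither line is ever obstructed, and the first bishop is always guarded. While the second bishop waits, it guards its only neighbor of level at most $m-1$, so it cannot be captured.

White has reached the formation at $(m,0)$. The only square of level at most $m-1$ outside its cone is $(m-1,0)$, which is guarded. ∎

Each application of Lemma 3 decreases the pair $(u+v,u)$ lexicographically, so White eventually wins.

**Corollary 4.** *For every $n\ge8$, a king, two bishops of opposite colors and a knight guarantee a win from some standard start. For $n=8$, they also do so from their initial squares against a king on e8.*

On large boards, further bishops can wait on squares $(n-1,y)$ with $y\ge5$, which the strategy never uses.

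## 3 Few Knights and King vs. King

We now prove the lower bounds. White has a king and $k\le n$ knights on ranks below $3n/4$. White also has $b\ge0$ bishops anywhere on one color, which we call dark. Black starts on any unattacked square of the last rank. Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute.

The proof has three stages. First, White has too few knights to block all strips across the board. Second, the set of Black's possible positions grows along unblocked strips. Third, White, who moves one piece at a time, is too slow to undo this growth.

### 3.1 Preparing Observations

**Ghosts.** Fix a strategy for White. Black answers the first move by stepping to a light square $p$, which no White piece can yet guard. Call this moment time $0$, and let $W_0$ be the placement of White's pieces. Let $W_1,W_2,\dots$ be the placements that the strategy produces if Black is never seen afterwards.

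A square is a *ghost at time $t$* if it ends a king walk $p=p_0,\dots,p_t$ in which neither $p_{s-1}$ nor $p_s$ is covered in $W_s$, for $1\le s\le t$. Along such a walk Black is never seen, so White does play $W_1,\dots,W_t$. If there are ghosts at arbitrarily late times, König's lemma gives an infinite walk of this kind, and the strategy fails.

A *node* is a square whose two coordinates have the same parities as those of $p$. Nodes are light. Note that a light square can only be covered by a king or knight within distance 2 of it.

We divide time into *rounds* of 30 moves. A round includes its initial and final placements. A ghost survives a round if it and one of its neighbors stay uncovered, since Black can step back and forth.

**Removing the edges.** Let $M=2n-2$, and let $\varphi(x)$ be the distance from $x$ to the nearest multiple of $M$. The map $(x,y)\mapsto(\varphi(x),\varphi(y))$ folds the torus $(\mathbb Z/M\mathbb Z)^2$ onto the board. It preserves coordinate parities and sends king steps to king steps.

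We call a torus square light, covered, a node or a ghost if its image is. Ghosts then spread along uncovered walks on the torus just as on the board.

A piece on $(x,y)$ has at most four *copies* $(\pm x,\pm y)$ on the torus. The two entire diagonals through a copy of a bishop are *bishop lines*. Every covered torus square lies on a bishop line, or is occupied or attacked by a copy of the king or of a knight. From now on we work on the torus, where "knight" and "king" refer to copies. There are at most $4k$ knights.

**Tracks.** A *track* is the union of two neighboring parallel lines of the torus. There are four *families* of $M$ tracks each: two straight families (ranks and files) and two diagonal families. Every square lies on two tracks of each family.

The light squares of a track form a closed walk of diagonal steps, its *spine*. Every second square of a spine is a node. The spines of any two perpendicular tracks meet.

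A piece *touches* a track if it occupies or attacks one of its squares. A knight does so on five consecutive ranks, so it touches **6** tracks of each straight family. It does so on the diagonals at offsets $0,\pm1,\pm3$, so it touches **8** tracks of each diagonal family.

### 3.2 Stage 1: Many tracks are open

Fix a round. At most $8(b+30)$ bishop lines occur in it. A knight that does not move in the round has *weight* 2 if it is within distance 12 of one of these lines, and weight 1 otherwise.

A track is *spoiled* if at some time in the round it is touched by

- a king,
- a knight that moves during the round, or
- a knight within distance 12 of one of these bishop lines that is parallel to the track.

There are $O(1)$ spoiled straight tracks and $O(b+1)$ spoiled diagonal tracks. An unspoiled track is *open* if the knights touching it have total weight at most 3.

**Lemma 5.** *In every round, the number of open tracks is at least*

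1. *$2n-6k-O(1)$ in each straight family, if $b=0$;*
2. *$2n-8k-O(b+1)$ in each diagonal family;*
3. *$2n-12k-O(1)$ in each straight family, for any $b$.*

*Proof.* An unspoiled track that is not open carries weight at least 4. The unspoiled tracks of a straight family carry total weight at most $6\cdot4k$ if $b=0$, and at most twice as much in general. This gives (1) and (3).

For (2), consider both diagonal families together. A knight of weight 1 contributes at most $8+8$. A knight of weight 2 spoils all the tracks it touches in one family, so it contributes at most $2\cdot8$ to unspoiled tracks. The total is at most $64k$.

The reflection $(x,y)\mapsto(-x,y)$ preserves all placements and exchanges the two families. Hence each carries weight at most $32k$, which gives (2). ∎

Let $D=\lceil Cn^{2/3}\rceil$, where the absolute constant $C$ is chosen in Lemma 8. Assume that one of the following holds, with $c$ sufficiently large in terms of $C$:

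$$b=0\text{ and }k\le \tfrac n3-cn^{2/3},\qquad k\le \tfrac n4-c(n^{2/3}+b),\qquad k\le\tfrac n6-cn^{2/3}.\tag{$*$}$$

Lemma 5 then provides two perpendicular families, each with at least $3D$ open tracks in every round. From now on we consider only these two families.

### 3.3 Stage 2: Ghosts spread along open tracks

We measure *position* along a track by the file, or by the rank if the track is vertical. A node of an open track is *plain* if its position differs by more than 4 from that of every knight touching the track. In particular, a node at distance more than 8 from all knights is plain.

An open track is *full* if all its plain nodes are ghosts at the start of the round. It is *empty* if none of them is, and *mixed* otherwise.

**Lemma 6.** *Among any $\lfloor 8M^2/D\rfloor+1$ consecutive rounds, one has fewer than $D$ mixed tracks.*

*Proof.* We first show that every mixed track has a plain node that is not a ghost at the start of the round, but is one at its end.

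The plain nodes cut the cyclic track into stretches. At least two stretches have a ghost at exactly one end. The position of each touching knight lies in exactly one stretch, so one of these two stretches has weight at most 1. Knights of other stretches cover no track square in this stretch or within two positions of its ends.

If the stretch has weight 0, its ends are consecutive nodes. Black crosses it in two steps along the spine and then steps back and forth.

Otherwise the stretch has a single knight of weight 1, and its ends are within 6 positions of that knight. Track squares within 8 positions of the knight are within distance 12 of it, so no bishop covers them. The knight itself never covers two squares sharing a side.

- On a straight track, Black can thus pick an uncovered square at every position.
- A diagonal track is a staircase in which consecutive squares share a side and squares two apart are adjacent. Black skips the covered ones.

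In both cases he crosses the stretch in at most 24 steps. The far end belongs to a triangle of mutually adjacent uncovered squares. There he can spend any number of moves greater than one and finish on that end. This proves the claim.

Let $\Phi$ be the number of ghost nodes that have an uncovered diagonal neighbor. A node counted at the start of a round is counted at its end, unless a king or knight moves to within distance 3 of it. So only $O(1)$ nodes are lost per round.

Each new ghost found above has uncovered neighbors on its spine, and it lies on only four tracks. Hence a round with at least $D$ mixed tracks increases $\Phi$ by at least $D/4-O(1)\ge D/8$. The lemma follows from $0\le\Phi\le M^2$. ∎

### 3.4 Stage 3: The ghosts never die out

Call a light square *haunted* if it is a ghost node or a diagonal neighbor of one. The start of a round is *rich* if one of our two families has this property: the spines of any $D$ of its tracks together contain at least $D^2/8$ haunted squares.

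**Lemma 7.** *Some round has a rich start.*

*Proof.* We first argue on the original board. Let $T$ be the multiple of 30 with $n\le T<n+30$. For each node $z$ in the top $\lfloor n/8\rfloor$ ranks we define a walk from $p$ to $z$. At time $t$, choose a square within distance 1 of the point
$$p+\tfrac tT(z-p)$$
whose coordinates have the parities of $p+(t,t)$. Between consecutive choices, each coordinate changes by an odd number of absolute value less than 3. So this is a walk of diagonal steps on light squares. It stays on ranks at least $7n/8-1$.

A king or knight needs at least $n/17$ moves of its own before it can cover such a square. Thus no placement before time $n/17$ obstructs a walk, and at most 18 pieces obstruct walks up to time $T$.

If two walks meet at a time $t\ge n/17-1$, their targets are within distance $2T/t=O(1)$. Each placement therefore obstructs only $O(1)$ walks. It follows that all but $O(n)$ nodes in the top $\lfloor n/8\rfloor$ ranks are ghosts at time $T$.

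One of our families is vertical or diagonal. Each of its tracks has at least $n/17$ nodes that fold into these ranks. Any $D$ of its tracks thus contain at least $Dn/34-O(n)\ge D^2/8$ ghost nodes. ∎

**Lemma 8.** *If a round has a rich start, then so does a later round.*

*Proof.* Let time $t$ be rich, as witnessed by the family $\mathcal F$. By Lemma 6, a round with fewer than $D$ mixed tracks starts at some time $t'>t$ with $t'-t=O(n^2/D)$.

Call a square *quiet* if no king or knight comes within distance 10 of it from time $t$ to time $t'$. The number of squares that are not quiet is
$$O(k+1+t'-t)=O(n^2/D)=O(D^2/C^3).$$
We choose $C$ so that this is less than $D^2/8$.

Suppose that $D$ tracks of $\mathcal F$ are empty at time $t'$. By richness, one of their spines contains a quiet square $z$ that was haunted at time $t$.

- If $z$ is a node, it was a ghost, and Black can step back and forth there.
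- Otherwise, Black steps from a ghost node to $z$ and on to a node of this spine. Then he steps back and forth.

All squares used are light and within distance 1 of $z$, so they stay uncovered. At time $t'$ the track has a ghost node at distance more than 8 from all knights. This node is plain, a contradiction.

Thus at time $t'$, fewer than $D$ tracks of $\mathcal F$ are empty and fewer than $D$ are mixed. At least $3D$ are open, so we can pick $D$ full ones.

Take any $D$ tracks of the other family. Each of the $D^2$ pairs of tracks has a common spine square, and a square serves at most four pairs. This gives at least $D^2/4$ squares. All but $O(n)$ of them are at distance more than 10 from all knights. Each of these is a plain node of a full track or a diagonal neighbor of one, so it is haunted. Since $D^2/4-O(n)\ge D^2/8$, time $t'$ is rich. ∎

By Lemmas 7 and 8, there are ghosts at arbitrarily late times.

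**Corollary 9.** *There is a constant $c$ such that the following holds for all large $n$. Let White have a king and $k$ knights on ranks below $3n/4$, and $b$ bishops of one color. Let the Black king be on a known, unattacked square of the last rank. If one of the conditions $(*)$ holds, then White cannot guarantee a win.*

The third condition does not involve $b$. So about $n/6$ knights are needed however many bishops of one color White has.

## 4 Many Knights and King vs. King

Finally, we show that the constants $1/3$ and $1/4$ cannot be improved. White starts with a fence across the board and raises it one file at a time, always completing the new part before removing the old one.

The White king and any unused bishops stay on rank 0. A constant number of spare knights wait in a *depot*, a large set of squares behind the fence that is connected by knight moves. By shifting knights along paths, White can fill or vacate any given depot square. So White can *place* a knight on, or *withdraw* it from, any square one jump from the depot. Squares that are off the board are ignored.

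### 4.1 Knights alone

```
d+2   . x x x x . . x x x x .
d+1   x x . . x x x x . . x x
d     . . N N . . . . N N . .
```
*Figure 2: Two knights per six files guard the fence $F_d$, marked by x.*

**Lemma 10.** *A king and $n/3+O(1)$ knights guarantee a win from some standard start.*

*Proof.* Let $\gamma(x)=1$ if $x\equiv0,5\pmod 6$, and $\gamma(x)=2$ otherwise. Put
$$Y_d=\{(x,y):y>d+\gamma(x)\},$$
$$F_d=\{(x,d+\gamma(x))\}\cup\{(x,d+1):x\equiv1,4 \pmod 6\}.$$
Then $\partial Y_d\subseteq F_d$ and $Y_d\setminus Y_{d+1}\subseteq F_{d+1}$.

Let $P$ consist of the files $x\equiv2,3\pmod6$ and the last four files. Knights on $P\times\{d\}$ guard $F_d$, as in Figure 2. The last four make up for a pair cut off by the edge. White starts like this with $d=4$, so Black is in $Y_4$.

To pass from $d$ to $d+1$, use ranks $1,\dots,d-1$ as the depot. For $0\le s\le n$, let
$$Z_s=(Y_{d+1}\cap\{x<s\})\cup(Y_d\cap\{x\ge s\}).$$
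Its boundary lies in $(F_{d+1}\cap\{x\le s\})\cup(F_d\cap\{x\ge s-1\})$. So $Z_s$ is enclosed by knights on the squares $(x,d+1)$ with $x\in P$, $x\le s+2$, and $(x,d)$ with $x\in P$, $x\ge s-3$.

White reaches this position for $s=0$ by placing a knight on $(2,d+1)$. To go from $s$ to $s+1$, White places a knight on $(s+3,d+1)$ if $s+3\in P$. The set $Z_s\setminus Z_{s+1}$ is guarded, so Black is in $Z_{s+1}$. Then White withdraws the knight on $(s-3,d)$, if there is one.

At $s=n$, Black is in $Y_{d+1}$, and the remaining knights on rank $d$ become spares. At most $|P|+7$ knights are needed. Since $Y_{n-2}$ is empty, Black is eventually captured. ∎

### 4.2 Two bishops of one color

**Lemma 11.** *For large $n$, a king, two bishops of the same color and $n/4+O(1)$ knights guarantee a win from some standard start.*

*Proof.* The fence has the shape of a V. Write $[f,h]$ for the square $f$ files to the right of file $\lfloor n/2\rfloor$ and on rank $f+h$. Here $0\le f\le w$, and $f=w$ is the edge. The left half is treated by reflection, with its own value of $w$. Every step is carried out in both halves unless stated otherwise.

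A king step lowers $h$ by at most 1, except for the step $[f,h]\to[f+1,h-2]$. A knight on $[f,h]$ guards
$$[f-1,h+3],\quad[f-2,h+3],\quad[f+1,h+1],\quad[f-2,h+1],$$
whenever the first entry is nonnegative.

**The fence.** Let $P$ consist of $w-1$ and the numbers $3,7,11,\dots$ below $w$. Let $E=\{f:f+1\in P\text{ or }f+2\in P\}$. If $f<w$ and $f\notin E$, then $f\in P$ or $f+3\in P$. Put
$$Y_d=\{[f,h]:h\ge d+2\}\cup\{[f,d+1]:f\notin E\}.$$

The fence at $d$ has bishops on $[0,d]$ and $[0,d-2]$, and knights on $[f,d-2]$ for $f\in P$. One more knight, on $[1,d-3]$ in the right half, guards the upper bishop. This encloses $Y_d$, whose boundary has three kinds of squares:

- Squares with $h=d$ are guarded by the upper bishop or by its guard.
- A square $[f,d+1]$ with $f\in E$ is guarded from file $f+1$ or $f+2$.
- A square $[f+1,d-1]$ with $[f,d+1]\in Y_d$ is guarded from file $f$ or $f+3$.

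In the last two cases the required knight has rank at most that of $[f,d+1]$, so it is on the board. White starts with $d\in\{6,7\}$, according to the color of the bishops. All pieces then have rank at most $n/2+O(1)$, and Black is in $Y_d$.

**The depot.** To pass from $d$ to $d+2$, use the squares of positive rank with $h\le d-3$, except the one occupied by the bishop's guard. This set is connected, since it contains ranks 1 to 3 and a jump two ranks down lowers $h$. Each square $[f,h]$ on which we place or withdraw a knight is one jump from the depot square $[f+1,h-3]$. The only exception is $[w,d-2]$, which is reached from $[w-1,d-3]$.

**Moving the bishop.** White places a knight on $[1,d-1]$ in the right half. The lower bishop then moves via $[2,d-2]$ to $[0,d+2]$, where this knight guards it. Now all squares with $h=d+2$ are guarded. If $[0,d+2]$ is off the board, there are no such squares and these moves are omitted.

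**Moving the knights.** For $s=w+1,w,\dots,0$, let
$$Z_s=(Y_{d+2}\cap\{f\ge s\})\cup(Y_d\cap\{f<s,\ h\ne d+2\}).$$
Black is now in $Z_{w+1}$. To enclose $Z_s$, White keeps the bishops and their guards, and uses

- *old* knights on $[f,d-2]$ for $f\in P$ with $f\le s+2$,
- *new* knights on $[f,d]$ for $f\in P$ with $f\ge s$, and
- if $s\le w$, a *helper* that guards $[s,d+1]$.

For $s<w$, the helper is a knight on $[s+1,d-2]$, possibly an old one. For $s=w$, it is the new knight on $[w-1,d]$, placed early. Since it hides $[w,d]$ from the bishop on $[0,d]$, White first guards that square by a knight on $[w-1,d-1]$.

We check $\partial Z_s$ by the value of $h$.

- For $h=d+3$, a boundary square has $f\ge s$ and $f\in E$. A new knight guards it.
- For $h=d+2$, all squares are guarded.
- For $h=d+1$, a boundary square with $f<s$ has $f\in E$, so an old knight guards it. The helper handles $f=s$. If $f>s$, the square is adjacent to $Z_s$ only through $[f-1,d+3]$. Then $f-1\notin E$, and a new knight on file $f-1$ or $f+2$ guards it.
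- For $h=d$, a boundary square has $f\le s$. No new knight hides it from the bishop on $[0,d]$, apart from the case $s=w$ treated above.
- For $h=d-1$, a boundary square is $[f+1,d-1]$ with $f<s$ and $f\notin E$. An old knight on file $f$ or $f+3$ guards it.

To go from $s$ to $s-1$, White first places the next helper. Then all of $Z_s\setminus Z_{s-1}$ is guarded, so Black is in $Z_{s-1}$, which is enclosed. White next places the new knight on file $s-1$ if one is due. It hides only squares with $h=d$ and $f\ge s$, which are no longer on the boundary. Finally, White withdraws the knights that are no longer needed.

At $s=0$, White has the fence at $d+2$, and Black is in $Y_{d+2}$. At most $n/4+O(1)$ knights are in use at any time. Since $Y_d$ is empty for $d\ge n-1$, Black is eventually captured. ∎

Together with Corollary 9, the two lemmas give the thresholds.

**Corollary 12.** *Without bishops, $\kappa(n)=n/3+O(n^{2/3})$. With a fixed number $b\ge2$ of bishops of one color, $\kappa(n)=n/4+O(n^{2/3})$. With one bishop, $n/4-O(n^{2/3})\le\kappa(n)\le n/3+O(1)$.*

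## 5 Final Comments and Open Questions

For standard starts on large boards, the colors of the bishops decide how much material White needs. With both colors one knight is enough, and otherwise a linear number is required.

The main question left is whether the knight in Corollary 4 can be dropped. We also do not know the right constant for a single bishop, since Lemma 11 needs a second bishop to hold the new line before the old one is given up. It would be interesting to reduce the error term $O(n^{2/3})$ to a constant.

On the ordinary board, our results do not decide any endgame with exactly two minor pieces. We have also made no attempt to save moves, and we leave open whether two bishops and a knight can guarantee a win under the fifty-move rule.
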